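# A Short Proof of Tracking for Multi-Agent Systems Using Broadcast Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the deterministic broadcast controller of Amano, Jimbo, and Fujimoto, each agent integrates a common tracking error with a variable gain and switches its output by a relay. Their main theorem states that the error tends to zero if the plant is strictly positive real and the reference is feasible. The original proof relies on the hyperstability theorem. This paper gives a two-step proof that uses no stability theorem. An energy inequality makes the error square integrable, and the monotonicity of the relays prevents the error from growing quickly. The proof covers direct feedthrough and sliding motions. With feedthrough, the limit omits a null set of switching instants, and an example shows that this cannot be avoided. Finally, the companion theorem for the smooth controller is shown to be false as stated. The same two steps prove it when the two gains of each agent agree on the smoothing interval.

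*Index Terms*—Broadcast control, monotonicity, positive realness, relay feedback, tracking control

## I. INTRODUCTION

When several motors or power sources drive one plant, communication among them is an additional cost. Broadcast control removes this cost by sending a single signal to all agents. In stochastic schemes, random local decisions make the agents act differently; see Ito et al. [2] and the references therein. Amano et al. [1] obtained a division of roles deterministically, by giving each agent its own variable gain. Their main result [1, Theorem 1] is that the resulting autonomous switching controller (ASC) achieves tracking for strictly positive real plants. They also stated this conclusion for a smoothed version, the ASSC [1, Theorem 2].

The proof in [1] shows that the controller is passive and then obtains convergence from the hyperstability theorem [3]. Oishi et al. [4] followed the same route for multiple outputs and constant gains, and later considered variable gains [5]. Related integral control problems have been treated by absolute stability criteria [6]. However, hyperstability concerns the state of the plant. If the plant has direct feedthrough, the error jumps whenever a relay switches, and convergence of the state does not settle convergence of the error.

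A more elementary route is available for regular signals. Tao [7] observed that a square integrable function with bounded derivative tends to zero, and Farkas and Wegner [8] gave direct quantitative estimates of this kind. These results do not apply to a discontinuous error. Our observation is that a one-sided bound suffices and that broadcasting supplies it: all agents move in the direction of the error, so switching cannot make the error grow.

This paper turns that observation into a proof with the following features:

1) It uses neither hyperstability, Barbălat's lemma, nor an invariance principle, and it never needs convergence of the state.
2) One argument covers plants with and without feedthrough, including sliding motions.
3) The argument also gives a corrected ASSC theorem under an additional condition on the gains. A counterexample shows that some additional condition is necessary.

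The energy function is not new. It is the usual quadratic form of the plant plus a special case of the storage function in [1], written in convenient coordinates. The simplification lies in the passage from energy to convergence.

Section II gives the setting, and Section III states the theorems. Section IV presents two examples. Section V compares the proofs, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

This section recalls the setting of [1].

### A. Controlled System

The single-input, single-output plant is driven by $m$ agents:
$$\dot x_p=A_px_p+b_pu_p,\qquad y_p=c_px_p+d_pu_p,\qquad u_p=\sum_{i=1}^m u_{pi}.\tag{1}$$

Assumption 1: The plant is strictly positive real in the sense used in [1]. That is, there are symmetric positive definite matrices $P,Q$, a row vector $l$, and a scalar $w$ with
$$A_p^TP+PA_p=-Q-l^Tl,\qquad Pb_p=c_p^T-l^Tw,\qquad 2d_p=w^2.\tag{2}$$

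In particular, $d_p\ge0$.

### B. Control Objective

Each $u_{pi}$ takes values in an interval $[U_n,U_p]$. The reference $y_r$ is feasible in the following sense.

Assumption 2: $y_r$ is an output of the plant for a constant input $u_r$, with state $x_r$.

Assumption 3: $mU_n\le u_r\le mU_p$.

With $x\triangleq x_r-x_p$, $u\triangleq u_r-u_p$, and $e\triangleq y_r-y_p$, the error system is
$$\dot x=A_px+b_pu,\qquad e=c_px+d_pu.\tag{3}$$
The objective is $e\to0$ from every initial state.

## III. TRACKING USING THE BROADCAST SIGNAL

### A. Autonomous Switching Controller (ASC)

Agent $i$ has a phase $\varphi_i$ governed by
$$\dot\varphi_i=K_ie,\qquad K_i=\begin{cases}\overline k_i(\varphi_i)&:\ \varphi_ie<0\\ \underline k_i(\varphi_i)&:\ \varphi_ie\ge0\end{cases}\tag{4}$$
where $0<\underline k_i\le\overline k_i$. We take the gains to be Borel functions with $1/\overline k_i$ locally integrable. This is implicit in the storage integral [1, (A.3)], and it holds for gains that are continuous or bounded away from zero. The output of the agent is
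$$u_{pi}=\begin{cases}U_p&:\ \varphi_i>0\\ U_n&:\ \varphi_i<0.\end{cases}\tag{5}$$
At $\varphi_i=0$, we allow any value in $[U_n,U_p]$. This includes the value $U_n$ prescribed in [1] and the equivalent controls of sliding motions.

A *solution* consists of locally absolutely continuous $x,\varphi_i$ and measurable $u_{pi}$ on $[0,\infty)$ that satisfy the output relations everywhere and the differential equations almost everywhere. An instant is *regular* if the differential equations hold there.

**Theorem 1**

Under Assumptions 1–3, every solution of (3)–(5) satisfies $e(t)\to0$ as $t\to\infty$ through regular instants. If $e$ is continuous, in particular if $d_p=0$, no instants need be omitted.

Proof: This is given in Appendix A.1. □

This is [1, Theorem 1] with the notion of solution made explicit. Section IV.A shows that the omission of a null set cannot be avoided in general when $d_p>0$.

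### B. Autonomous Smooth Switching Controller (ASSC)

The ASSC replaces (5) with
$$u_{pi}=\sigma_i(\varphi_i).\tag{6}$$
Here $\sigma_i$ is continuous and non-decreasing, $\sigma_i(0)=0$, and $\sigma_i$ equals $U_n$ on $(-\infty,\varphi_{ni}]$ and $U_p$ on $[\varphi_{pi},\infty)$, where $\varphi_{ni}\le0<\varphi_{pi}$.

Theorem 2 of [1] asserts that $e\to0$ under Assumptions 1–3 alone. Section IV.B disproves that assertion. The following version holds.

**Theorem 2**

Let Assumptions 1–3 hold. Suppose that there are $\theta_1,\dots,\theta_m$ with $\sum_i\sigma_i(\theta_i)=u_r$ such that $\underline k_i=\overline k_i$ strictly between $0$ and $\theta_i$. Then every solution of (3), (4), and (6) satisfies $e(t)\to0$ as $t\to\infty$.

Proof: This is given in Appendix A.2. □

If $\underline k_i=\overline k_i$ on the smoothing interval $(\varphi_{ni},\varphi_{pi})$, the condition holds for every feasible reference: choose $\theta_i\in[\varphi_{ni},\varphi_{pi}]$ with $\sigma_i(\theta_i)=u_r/m$.

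## IV. ANALYTICAL EXAMPLES

This section explains the qualifications in the two theorems.

### A. ASC Example

Take $m=1$, unit gains, $U_n=0$, and $u_r=U_p=1$. Let
$$\varphi_1(t)=\exp(-t)(1-\cos t).$$
Choose $A_p$ with eigenvalues $-1$ and $-1\pm j$, and choose $c_p$ and $x(0)$ so that $c_p\exp(A_pt)x(0)=\dot\varphi_1(t)$. For any $b_p$, Assumption 1 holds when $d_p=w^2/2$ is large. Indeed, solve $A_p^TP+PA_p=-I$, and set $l=(c_p-b_p^TP)/w$ and $Q=I-l^Tl$.

These data give a solution with $u=0$ almost everywhere. At each multiple of $2\pi$, however, the phase touches zero, and the convention $u_{p1}=U_n$ gives $e=d_p$. These isolated, non-regular instants must be omitted from the limit.

### B. ASSC Example

Take the plant $1/(s+2)$, which satisfies (2) with $b_p=c_p=P=1$, $Q=4$, and $l=w=0$. Let $m=1$, $U_n=0$, $U_p=2$, $u_r=1$, and $\sigma_1(\varphi)=\varphi$ on $[0,2]$. For $\omega\ge1$, put $k=1+\omega^2$ and
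$$\overline k_1\equiv k,\qquad \underline k_1(\varphi)=\begin{cases}2&:\ \varphi<1\\ k&:\ \varphi\ge1.\end{cases}$$
All hypotheses of [1, Theorem 2] hold. While $v\triangleq\varphi_1-1$ satisfies $|v|<1$, the loop is
$$\dot v=K_1e,\qquad \dot e=-2e-v,$$
where $K_1=2$ if $v<0\le e$, and $K_1=k$ otherwise. We use the familiar fact that switching between two stable foci can sustain an oscillation [9].

Start from $(v,e)=(0,a)$ with $0<a<\omega/k$. The first arc is
$$v=\frac{ak}{\omega}\exp(-t)\sin\omega t,\qquad e=a\exp(-t)\Big(\cos\omega t-\frac{\sin\omega t}{\omega}\Big).$$
It has $v\ge0$ or $e<0$ until $t_1=(\pi+\arctan\omega)/\omega$, when it reaches $(-r,0)$ with $r=a\sqrt k\exp(-t_1)$. With $\tau=t-t_1$, the second arc has gain $2$ and is
$$v=-r\exp(-\tau)(\cos\tau+\sin\tau),\qquad e=r\exp(-\tau)\sin\tau.$$
Both arcs stay in $|v|<1$. At $\tau=3\pi/4$, the state is $(0,\rho(\omega)a)$, where
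$$\rho(\omega)=\sqrt{\frac{1+\omega^2}{2}}\,\exp\Big(-\frac{\pi+\arctan\omega}{\omega}-\frac{3\pi}{4}\Big).$$
We have $\rho(1)=\exp(-2\pi)<1$, while $\rho(\omega)\to\infty$ as $\omega\to\infty$. Hence $\rho(\omega)=1$ for some $\omega>1$. For that value the solution is periodic, and $e$ does not tend to zero.

The jump in $\underline k_1$ is inessential. Fix $\omega_1$ with $\rho(\omega_1)>1$, and fix $0<a<\omega_1/(1+\omega_1^2)$. Put $\underline k_1=2+(k-2)\chi$, where $\chi$ rises smoothly from $0$ to $1$ on $[1-\eta,1]$. For small $\eta$, only the end of the second arc changes. There $e$ is bounded away from zero, and $de/dv=-(2+v/e)/K_1$ is bounded. The return value is therefore $\rho(\omega)a+O(\eta)$, uniformly for $\omega\in[1,\omega_1]$, and it is continuous in $\omega$. It again equals $a$ for some $\omega$.

## V. DISCUSSION

The proof of Theorem 1 in [1] has two parts: passivity of the agents, and the hyperstability theorem. In Appendix A.1, a rescaling of the phases reduces the first part to the sign inequality (8). The second part is replaced by the identity in (7) and one paragraph on monotonicity. If $d_p=0$, that paragraph is unnecessary, because its conclusion (10) is just the Lipschitz bound for $e=c_px$.

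If $d_p>0$, some information beyond the passivity inequality is needed. For example, let $u$ in (3) consist of unit pulses at the integers, with summable widths. Then $\int_0^Tue\,dt$ is bounded and $x\to0$, but $e$ approaches $d_p$ on the pulses. Monotonicity of the relays excludes such behavior in the closed loop.

For the ASSC, the argument in [1] fails at (A.34), where the integral of the positive part of a derivative is evaluated as the net increment of the function. The condition in Theorem 2 agrees with the practice in [5], where a fixed gain is used until the switching function has been centered at the equilibrium input.

## VI. CONCLUSION

We proved the ASC tracking theorem of [1] from an energy inequality and the monotonicity of the relays. We also disproved the ASSC theorem as stated and proved it under an additional condition on the gains. That condition is only sufficient. In particular, neither Theorem 2 nor the counterexample decides convergence of the specific ASSC design simulated in [1].

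## APPENDIX

We use two standard facts about an absolutely continuous function $f$ on $[a,b]$. First, $\dot f=0$ almost everywhere on $\{f=0\}$, since zeros with nonzero derivative are isolated. Second, the substitution rule $\int_a^bg(f)\dot f\,dt=\int_{f(a)}^{f(b)}g(s)\,ds$ holds for locally integrable Borel $g$ whenever $g(f)\dot f$ is integrable.

### A.1 Proof of Theorem 1

*1) The error is square integrable.* Derivatives in this step are taken almost everywhere. Put $q\triangleq lx+wu$. Since $e=c_px+\frac w2(q-lx)$ is linear in $(x,q)$, there is $\delta>0$ with $\delta e^2\le x^TQx+q^2$. By (2),
$$\frac{d}{dt}x^TPx=2ue-x^TQx-q^2\le2ue-\delta e^2.\tag{7}$$
Define
$$v_i\triangleq u_{pi}-\frac{u_r}{m},\qquad z_i\triangleq\int_0^{\varphi_i}\frac{ds}{\overline k_i(s)}.$$
Then $\sum_iv_i=-u$ and $\dot z_i=(K_i/\overline k_i)e$, and Assumption 3 gives $v_i\varphi_i\ge0$. Consequently,
$$v_i\dot z_i\le v_ie.\tag{8}$$
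Indeed, if $\varphi_ie<0$, then $\dot z_i=e$. If $\varphi_ie>0$, then $v_ie\ge0$ and $K_i\le\overline k_i$. Finally, $e=\dot\varphi_i/K_i=0$ almost everywhere on $\{\varphi_i=0\}$, and both sides vanish when $e=0$.

The product $v_iz_i$ is a nonnegative, continuous function of $z_i$ that is linear on each half-line, so its time derivative is $v_i\dot z_i$. By (7) and (8),
$$V\triangleq x^TPx+2\sum_{i=1}^mv_iz_i\ge0\qquad\text{satisfies}\qquad\dot V\le-\delta e^2.\tag{9}$$
Thus $\int_0^\infty e^2dt<\infty$, and $x$ is bounded. Since $u$ is bounded too, (3) gives $M>0$ with $|e|\le M$ and $|c_p\dot x|\le M$.

*2) The error cannot grow quickly.* Fix a regular instant $t\ge1$ with $e(t)>0$, and put $t_0\triangleq t-e(t)/M\ge t-1$. Because $\dot\varphi_i(t)>0$, we have $\varphi_i(s)<\varphi_i(t)$ for all $i$ when $s$ is slightly less than $t$. Let $\tau\in[t_0,t)$ be minimal such that these inequalities hold on $(\tau,t)$. On that interval $u_p(s)\le u_p(t)$, since the relays are monotone. As $d_p\ge0$,
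$$e(s)\ge e(t)+c_p\big(x(s)-x(t)\big)\ge M(s-t_0)>0.\tag{10}$$
Every phase therefore increases strictly on $[\tau,t]$, so $\varphi_i(\tau)<\varphi_i(t)$ for all $i$. By continuity and minimality, $\tau=t_0$.

Squaring (10) and integrating over $(t_0,t)$ gives
$$|e(t)|^3\le3M\int_{t-1}^te(s)^2\,ds.\tag{11}$$
The case $e(t)<0$ is symmetric, and the case $e(t)=0$ is trivial. The right-hand side tends to zero by step 1). If $e$ is continuous, (11) extends to all $t\ge1$, because regular instants are dense. □

Remark: The notation of [1, (9)] also lets the gains depend on $e$, and the proof there uses a function $L_i(\varphi_i)$ lying between them. Given such an $L_i$, with $1/L_i$ Borel and locally bounded, use it in place of $\overline k_i$ in $z_i$. Then (8) reads $(K_i/L_i-1)v_ie\le0$, which holds by the same signs. The rest of the proof is unchanged.

### A.2 Proof of Theorem 2

Put $v_i\triangleq\sigma_i(\varphi_i)-\sigma_i(\theta_i)$, so that $\sum_iv_i=-u$. In (9), replace $v_iz_i$ with
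$$S_i\triangleq\int_{\theta_i}^{\varphi_i}\frac{\sigma_i(s)-\sigma_i(\theta_i)}{\overline k_i(s)}\,ds\ge0.$$
Its time derivative is $v_i\dot z_i$. If $\varphi_i$ lies strictly between $0$ and $\theta_i$, then $K_i=\overline k_i$, and (8) is an equality. Elsewhere $v_i\varphi_i\ge0$, and (8) follows as before. Thus the conclusions of step 1) hold. Step 2) uses only positivity of the gains and monotonicity of the outputs, so it gives (11). Since $e$ is continuous, $e(t)\to0$. □

### A.3 The Integral Controller

Under Assumptions 1 and 2, the same argument gives $e\to0$ for the integral controller of [1, Theorem 3], in which $u_{pi}=\varphi_i$ and each $K_i>0$ is constant. Take $\sigma_i(s)=s$ and $\theta_i=u_r/m$ in Appendix A.2. Then $S_i=v_i^2/(2K_i)$, so the required bound on $u$ follows from $V(t)\le V(0)$. □
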